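\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Why Can Stochastic Gradient Langevin Dynamics Leak What the Posterior Hides? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample from a Bayesian posterior can be differentially private, and Stochastic Gradient Langevin Dynamics (SGLD) is a standard way to approximate such a sample. Heller and Fetaya proved that SGLD, stopped before convergence, can lose an arbitrary amount of privacy however private the posterior is. Their proof rests on a long analysis of a Gaussian mixture. This paper proves the same theorem, in the same regression model, from one identity and two short lemmas. The argument covers uniformly sampled SGLD as well as the cyclic variant treated originally, and any prescribed stopping time from the end of the first epoch onward.
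\end{abstract}

\section{Introduction}
A model trained on personal records may reveal those records. Differential Privacy (DP) \cite{DMNS,DworkRoth} limits this risk by requiring that no single record have much influence on the distribution of the output. Bayesian learning is already randomized, and under suitable assumptions one draw from the posterior meets this requirement with no added noise \cite{Wang,Dimitrakakis}.

In practice the draw is usually replaced by an iterate of a Markov chain such as Stochastic Gradient Langevin Dynamics (SGLD) \cite{WellingTeh}. Heller and Fetaya \cite{HF} showed that this replacement is unsafe. In what they call the \emph{interim region}, between the first steps and convergence, SGLD can be arbitrarily nonprivate even when the posterior is arbitrarily private.

Their counter-example is a one-dimensional linear regression with $n$ records and slope $c$. The privacy losses of the posterior and of SGLD both grow with $c$, so the proof has to compare two rates, $\mathcal{O}(c^2/n^3)$ and $\Omega(c^2/n^2)$. It obtains them from R\'enyi divergence estimates, closed forms for the components of a Gaussian mixture, and a variance bound at a specially chosen epoch, with the support of more than two dozen auxiliary claims.

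We remove the need for this comparison. After a small change to the labels, every stochastic gradient vanishes at $c$. The privacy of the posterior then does not depend on $c$ at all, while SGLD runs on two neighbouring datasets are separated by a distance proportional to $c$. It remains to let $c$ grow with everything else fixed.

\textbf{Our Contributions:}
\begin{itemize}
\item We give a short, self-contained proof of the main theorem of \cite{HF}. It applies to cyclic and to uniformly sampled SGLD, with any small enough step size and any prescribed number of steps $T\ge n$.
\item In two supplements, which the proof does not use, we show that the conclusion carries over to a domain of the form used in \cite{HF}, and that in our example privacy returns once the chain has converged.
\end{itemize}

\section{Related Work}
The closest work is \cite{HF}, which contains the theorem and the only earlier proof of it that we know. We take from it the Gaussian regression model, the two datasets that differ by halving one covariate, the insight that one chain lags behind the other, and the use of a half-line and a Chernoff bound to detect the lag. What we add is the choice of labels and the shorter argument it permits. The property that all stochastic gradients vanish at a common point is familiar in optimization under the name \emph{interpolation}; see, for example, \cite{Interpolation}. The Propose-Test-Release construction and the experiments of \cite{HF} are separate from the main theorem, and we do not revisit them.

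The privacy of exact posterior sampling is studied in \cite{Wang,Dimitrakakis}, and in terms of R\'enyi divergence in \cite{Geumlek,ZhouLiu}. Reference \cite{Wang} also shows that a sampler close to a private posterior in total variation inherits its privacy, and \cite{Bertazzi} develops this connection for general Markov chains.

References \cite{Chourasia,AltschulerTalwar} bound the privacy loss of the last iterate of noisy gradient methods uniformly in time. They assume that one record has a bounded effect on the gradient, and their guarantees depend on that bound. This assumption fails for unconstrained linear regression, so they do not conflict with the theorem.

\section{Background}
\subsection{Differential Privacy}
A \emph{domain} is a set of datasets of $n$ records each. Two datasets are \emph{neighbours} if they differ in at most one record.

\begin{definition}
A randomized algorithm $f$ is $(\epsilon,\delta)$-DP on a domain if, for all neighbours $D,\hat D$ in the domain and all measurable sets $S$,
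\begin{equation}\label{eq:dp}
\Pr(f(D)\in S)\le e^{\epsilon}\Pr(f(\hat D)\in S)+\delta .
\end{equation}
\end{definition}

We use two standard facts. First, suppose $f(D)$ and $f(\hat D)$ have positive densities $p$ and $\hat p$, and let $L=\ln(p/\hat p)$ be the \emph{privacy loss}. If $L>\epsilon$ has probability at most $\delta$ under $p$, then eq.~\ref{eq:dp} holds: the part of $S$ where $L\le\epsilon$ contributes at most the first term, and the rest at most $\delta$. Second, a centered Gaussian $Z$ of variance at most $1$ satisfies the Chernoff bound
\begin{equation}\label{eq:tail}
\Pr(Z\ge t)=\Pr(Z\le -t)\le e^{-t^2/2},\qquad t\ge0 .
\end{equation}

\subsection{Stochastic Gradient Langevin Dynamics}
Given a prior $p(\theta)$, a likelihood $p(y|\theta,x)$ and a dataset $D=\{(x_i,y_i)\}_{i=1}^n$, the stochastic gradient of record $i$ is
\[
g_i(\theta)=\nabla_\theta\ln p(\theta)+n\nabla_\theta\ln p(y_i|\theta,x_i).
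\]
By Bayes' rule, the average of $g_1,\dots,g_n$ is $\nabla_\theta\ln p(\theta|D)$. As in the analysis of \cite{HF}, SGLD draws $\theta_0$ from the prior and uses batch size $1$ and a constant step size $\eta$:
\begin{equation}\label{eq:sgld}
\theta_{j+1}=\theta_j+\frac{\eta}{2}\,g_{i_j}(\theta_j)+\sqrt{\eta}\,\xi_j,
\qquad \xi_j\sim\N(0,1).
\end{equation}
The starting point, the noise variables and the index sequence $(i_j)$ are mutually independent, and only the last iterate $\theta_T$ is released. In \emph{uniform} SGLD the indices are independent and uniform on $\{1,\dots,n\}$. In \emph{cyclic} SGLD, the variant analysed in \cite{HF}, one random permutation of the records is repeated in every epoch. We treat both at once.

\section{Theoretical Results}
We prove the following statement, which is Theorem IV.1 of \cite{HF}.

\begin{theorem}[Heller and Fetaya]\label{thm:main}
Let $0<\delta<\frac12$ and $\epsilon,\epsilon'>0$. One can choose a Bayesian model, a domain and a number $T$ so that one sample from the posterior is $(\epsilon,\delta)$-DP, while the output of $T$ steps of SGLD is not $(\epsilon',\delta)$-DP.
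\end{theorem}

The model is that of \cite{HF} with unit variances:
\begin{equation}\label{eq:model}
\theta\sim\N(0,1),\qquad y\,|\,\theta,x\sim\N(\theta x,1).
\end{equation}
For $c>0$, the domain $\mathcal{C}(n,c)$ consists of the datasets whose $n$ records satisfy
\begin{equation}\label{eq:domain}
1\le x_i\le 2,\qquad y_i=cx_i+\frac{c}{nx_i}.
\end{equation}
The term $c/(nx_i)$ cancels the pull of the prior at $\theta=c$. Indeed, $nx_iy_i=c(1+nx_i^2)$, and therefore
\begin{equation}\label{eq:key}
g_i(\theta)=-\theta+nx_i(y_i-\theta x_i)=-(1+nx_i^2)(\theta-c).
\end{equation}
A record thus affects how fast SGLD travels toward $c$, but not where the posterior is centered. Both halves of the theorem follow from this identity.

\subsection{Posterior Sampling Privacy}
We first show that the posterior is private under a condition that does not involve $c$.

\begin{lemma}\label{lem:post}
Let $\epsilon>0$, $0<\delta<1$ and $n\ge\frac3\epsilon\ln\frac2\delta$. For every $c>0$, one sample from the posterior is $(\epsilon,\delta)$-DP on $\mathcal{C}(n,c)$.
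\end{lemma}

\begin{proof}
Averaging eq.~\ref{eq:key} over $i$ gives $\nabla_\theta\ln p(\theta|D)=-A(\theta-c)$, where $A=1+\sum_i x_i^2$. Hence the posterior is $\N(c,1/A)$. A neighbour has posterior $\N(c,1/\hat A)$ with $|A-\hat A|\le3$. Since $A,\hat A\ge n$, both $A/\hat A$ and $\hat A/A$ are at most $1+3/n$. Under $p(\theta|D)$ the variable $z=\sqrt A(\theta-c)$ is standard normal, and
\[
L=\frac12\ln\frac{A}{\hat A}+\frac12\Big(\frac{\hat A}{A}-1\Big)z^2
\le\frac{3}{2n}\max\{1,z^2\},
\]
because at most one of the two summands is positive. As $2n\epsilon/3\ge2\ln(2/\delta)>1$, the event $L>\epsilon$ forces $z^2>2\ln(2/\delta)$. By eq.~\ref{eq:tail}, this has probability at most $\delta$.
\end{proof}

\subsection{Stochastic Gradient Langevin Dynamics Privacy}
Let $D_1\in\mathcal{C}(n,c)$ have $x_i=2$ for all $i$, and let its neighbour $D_2\in\mathcal{C}(n,c)$ have $x_n=1$ instead. Fix a step size $0<\eta<2/(1+4n)$ and put
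\[
\lambda=1-\frac\eta2(1+4n),\qquad \hat\lambda=1-\frac\eta2(1+n),
\]
so that $0<\lambda<\hat\lambda\le1-\eta$.

\begin{lemma}\label{lem:sgld}
Let $q$ be the probability that record $n$ is used in the first $T$ steps, and let $\Delta=c\lambda^{T-1}(\hat\lambda-\lambda)$. If releasing $\theta_T$ is $(\epsilon',\delta)$-DP on a domain containing $D_1$ and $D_2$, then
\begin{equation}\label{eq:necessary}
q-\delta\le(1+e^{\epsilon'})\,e^{-\Delta^2/8}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the indices. By eq.~\ref{eq:key}, the update is
\begin{equation}\label{eq:rec}
\theta_{j+1}-c=\lambda_j(\theta_j-c)+\sqrt\eta\,\xi_j,
\end{equation}
where $\lambda_j=1-\frac\eta2(1+nx_{i_j}^2)\in\{\lambda,\hat\lambda\}$. So $\theta_T$ is Gaussian with mean $c-c\prod_{j=0}^{T-1}\lambda_j$. Its variance is at most $1$ by induction, since $\theta_0$ has variance $1$ and $\lambda_j^2+\eta\le1$.

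On $D_1$ the mean is always $\mu=c-c\lambda^T$. On $D_2$, if record $n$ is used, the product is at least $\lambda^{T-1}\hat\lambda$ and the mean is at most $\mu-\Delta$. Take $S=(-\infty,\mu-\Delta/2)$. Applying eq.~\ref{eq:tail} and averaging over the indices,
\begin{align*}
\Pr(\theta_T\in S\,|\,D_1)&\le e^{-\Delta^2/8},\\
\Pr(\theta_T\in S\,|\,D_2)&\ge q-e^{-\Delta^2/8}.
\end{align*}
Substituting these in eq.~\ref{eq:dp}, with $D=D_2$ and $\hat D=D_1$, gives eq.~\ref{eq:necessary}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix any $n\ge\frac3\epsilon\ln\frac2\delta$, any $0<\eta<2/(1+4n)$ and any $T\ge n$. By Lemma \ref{lem:post}, the posterior is $(\epsilon,\delta)$-DP on $\mathcal{C}(n,c)$ for every $c$. Cyclic SGLD has $q=1$, and uniform SGLD has $q=1-(1-\frac1n)^T>1-\frac1e$. In both cases $q>\frac12>\delta$, so the left side of eq.~\ref{eq:necessary} is a positive constant. Since $\Delta$ is a fixed positive multiple of $c$, the right side tends to $0$ as $c\to\infty$. By Lemma \ref{lem:sgld}, SGLD is not $(\epsilon',\delta)$-DP on $\mathcal{C}(n,c)$ once $c$ is large enough.
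\end{proof}

The assumption $\delta<\frac12$ served only to ensure $\delta<q$. The theorem therefore holds for every $0<\delta<1$, provided that in the uniform case we also take $T\ge n\ln\frac1{1-\delta}$.

\subsection{Wider Domains and Longer Runs}
The proof of Theorem \ref{thm:main} is complete. We close with two claims, proved in the appendices, that relate our example to the setting of \cite{HF}.

In $\mathcal{C}(n,c)$ the covariate determines the label, whereas the domains of \cite{HF} let the label range over a band. With covariates in $[1,2]$ and $0<\gamma<\frac12$, such a domain $\mathcal{D}(n,\gamma,c)$ consists of the datasets with
\[
1\le x_i\le2,\qquad y_i>0,\qquad |y_i/x_i-c|\le n^{\gamma}.
\]
Lemma \ref{lem:sgld} applies unchanged whenever the band contains our two datasets. With the step size of \cite{HF}, it recovers the lower bound $\Omega(c^2/n^2)$ after a single epoch.

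\begin{claim}\label{claim:band}
Fix $\epsilon,\epsilon'>0$ and $\delta,\gamma\in(0,\frac12)$. Let $c=n^{1+\gamma}$, $\eta=2/(1+4n)^2$ and $T=n$. For all large enough $n$, both conclusions of Theorem \ref{thm:main} hold on $\mathcal{D}(n,\gamma,c)$. The guarantee for the posterior also covers the deletion of a record.
\end{claim}

One might also suspect that the leak comes from a chain that never approximates the posterior. The next claim rules this out.

\begin{claim}\label{claim:late}
For every $n$ and $\tau>0$ there is $\eta_0>0$ with the following property. For each $0<\eta<\eta_0$ and $c>0$, and all large enough $T$, the output of cyclic SGLD is within total variation distance $\tau$ of the posterior, simultaneously for all $D\in\mathcal{C}(n,c)$.
\end{claim}

Choose $n$ so that the posterior is $(\epsilon,\delta/2)$-DP, and set $\tau=\delta/(2+2e^\epsilon)$. Then choose $\eta<\min\{\eta_0,2/(1+4n)\}$, and finally a large $c$. Changing each probability in eq.~\ref{eq:dp} by at most $\tau$ costs an additive $(1+e^\epsilon)\tau=\delta/2$, as observed in \cite{Wang}. Hence one and the same chain is independent of the data at step $0$, is not $(\epsilon',\delta)$-DP at step $n$, and is $(\epsilon,\delta)$-DP at every sufficiently late step.

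\appendices
\section{Privacy on the Wider Domain}
\begin{proof}[Proof of Claim \ref{claim:band}]
\emph{SGLD.} Records that satisfy eq.~\ref{eq:domain} have $0<y_i/x_i-c\le c/n=n^\gamma$, so $D_1,D_2\in\mathcal{D}(n,\gamma,c)$. Here $\lambda=1-\frac1{1+4n}$, and Bernoulli's inequality gives $\lambda^{n-1}\ge\frac34$. Also $\hat\lambda-\lambda=\frac{3n}{(1+4n)^2}\ge\frac3{25n}$. Thus $\Delta\ge\frac{9c}{100n}=\frac{9}{100}n^\gamma$. Since $q-\delta>\frac12-\delta>0$, eq.~\ref{eq:necessary} fails for large $n$, even if $\epsilon'$ is allowed to grow as a small constant times $c^2/n^2$.

\emph{Posterior.} Represent a deleted record by $(0,0)$, which has no effect on the posterior. Every record, including this one, satisfies $|y-cx|\le n^\gamma x$. Completing the square shows that the posterior is $\N(m,1/A)$, where
\[
A=1+\sum_i x_i^2\ge n,\qquad Am=\sum_i x_iy_i .
\]
Since $A(m-c)=\sum_i x_i(y_i-cx_i)-c$, we have $|m-c|\le n^\gamma+c/n=2n^\gamma$. Every admissible record therefore has $|x(y-mx)|\le3n^\gamma x^2\le12n^\gamma$.

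Replacing a record $(x,y)$ by $(\hat x,\hat y)$ gives a posterior $\N(\hat m,1/\hat A)$ with $\hat A\ge n$, $|\hat A-A|\le4$ and
\[
\hat A(m-\hat m)=x(y-mx)-\hat x(\hat y-m\hat x).
\]
Put $r=(\hat A/A)^{1/2}$ and $d=\hat A^{1/2}(m-\hat m)$. Then $|r^2-1|\le4/n$ and $|d|\le24n^{\gamma-1/2}$. In terms of the standard normal variable $z=\sqrt A(\theta-m)$, the privacy loss is
\[
L=-\ln r+\tfrac12\big((rz+d)^2-z^2\big).
\]
As $n\to\infty$, this tends to $0$ uniformly over neighbouring pairs and over $z^2\le2\ln(2/\delta)$. For large $n$, eq.~\ref{eq:tail} then shows that $L>\epsilon$ has probability at most $\delta$.
\end{proof}

\section{Convergence to the Posterior}
\begin{proof}[Proof of Claim \ref{claim:late}]
Let $\eta<2/(1+4n)$ and condition on the permutation. Eq.~\ref{eq:rec} holds for every $D\in\mathcal{C}(n,c)$, with $0<\lambda_j\le1-\eta$. So $\theta_j$ is Gaussian, its mean is within $c(1-\eta)^j$ of $c$, and its variance $v_j$ is at most $1$.

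Any $n$ consecutive steps use each record once. With $\Lambda=\prod_{i=1}^n\big(1-\frac\eta2(1+nx_i^2)\big)$, it follows that
\[
v_{j+n}=\Lambda^2v_j+s_j,\qquad n\eta\Lambda^2\le s_j\le n\eta,
\]
where $s_j$ has period $n$ in $j$. Since $\Lambda\le1-\eta$, the difference $v_j-s_j/(1-\Lambda^2)$ tends to $0$ as $j\to\infty$, uniformly over datasets and permutations. With $A=1+\sum_i x_i^2$, we have $\Lambda^2=1-n\eta A+\mathcal{O}(\eta^2)$ as $\eta\to0$, and so
\[
\frac{s_j}{1-\Lambda^2}=\frac1A+\mathcal{O}(\eta),
\]
with constants that depend only on $n$.

As $A\le1+4n$, the Gaussian variable $\sqrt A(\theta_T-c)$ therefore has mean $o(1)$ and variance $1+\mathcal{O}(\eta)+o(1)$ as $T\to\infty$, uniformly over datasets and permutations. Under the posterior, $\sqrt A(\theta-c)$ is standard normal. A nondegenerate Gaussian law depends continuously on its mean and variance in total variation. Hence, if $\eta$ is below a threshold depending only on $n$ and $\tau$, the distance is at most $\tau$ for all large $T$. Averaging over the permutation preserves this bound.
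\end{proof}

\end{document}
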